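# Attainable Asymptotic Distributions of Multilevel Channel Polarization for Alphabets with Large Prime Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under Arıkan's transform on a finite abelian group, a discrete memoryless channel polarizes to partially noiseless channels indexed by subgroups. We ask which probability vectors occur as their limiting proportions when the channel is arbitrary. Such a vector is always a limit of laws of increasing functions of independent bits. Our main result is a converse for $\mathbb Z/q\mathbb Z$, where $q=p_1^{r_1}\cdots p_m^{r_m}$ and the exponents are fixed: every law of this class is approached as all the primes grow, and every law in its interior is attained exactly once they are large enough. An approximate converse also holds for laws with a bounded number of atoms on any abelian group whose order is a product of a bounded number of large primes.

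## I. Introduction

Arıkan [1] discovered that a recursive transform drives binary-input discrete memoryless channels (DMCs) toward noiseless and useless ones. The same happens over prime alphabets [18], and the symmetric capacity fixes the two proportions. Over a general finite abelian group, there is one limiting channel for each subgroup [11], [12], [14]. The vector of their proportions is called the *asymptotic distribution*. Conservation of capacity imposes only one linear equation on it.

Sakai, Iwata, and Fujisaki [15], [16] computed this vector for a class of erasure channels on $\mathbb Z/q\mathbb Z$, and later for erasure sources on locally cyclic groups [17]. They left general DMCs open. In their solution all the mass lies on a chain of subgroups. This cannot persist for all channels on all groups, because the polarized sets of two binary channels need not be nested [5], [13]. Nasser [10] restricted the possible subgroups under symmetry assumptions. To our knowledge, no description of the attainable vectors has been given.

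This paper gives one for large primes. Let $\mathcal U$ be the closure of the set of laws of subgroup-valued increasing functions of independent bits.

- The asymptotic distribution of every DMC on a finite abelian group belongs to $\mathcal U$ (Theorem 1).
- For $\mathbb Z/q\mathbb Z$ with fixed exponents and growing primes, the attainable vectors approximate all of $\mathcal U$ and eventually include any compact subset of its interior (Theorem 2).
- In particular, a positive probability vector $(\nu_{00},\nu_{10},\nu_{01},\nu_{11})$ is an asymptotic distribution on $\mathbb Z/p_1p_2\mathbb Z$ for some distinct primes if and only if $\nu_{00}\nu_{11}>\nu_{10}\nu_{01}$ (Corollary 1). Here $\nu_{00}$ and $\nu_{11}$ are the noiseless and useless proportions.
- The approximation extends to laws with boundedly many atoms on abelian groups whose order is a product of boundedly many large primes (Theorem 3). These include the input groups of multiple-access channels over large prime fields with a fixed number of users.

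Theorem 1 follows quickly from the familiar ordering of synthetic channels, so the main work is the converse. We use noise whose binary digits are random in some positions and zero in the others. If these positions form long runs, the noise behaves like a subgroup for many steps and polarizes only afterwards. Runs of very different lengths therefore read nearly independent bits from the sequence of transforms. Superposing such patterns makes a single channel evaluate any prescribed increasing function of these bits.

## II. Preliminaries

### A. Channels, Sources, and Polar Transforms

Logarithms are to base 2, $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the total variation distance. The number of prime factors of $q$, counted with multiplicity, is $\Omega(q)$. Let $G$ be a finite abelian group, and let $\mathcal L(G)$ be its set of subgroups, ordered by inclusion.

A DMC $W:G\to\mathcal Y$ has a countable output alphabet and symmetric capacity $I(W)$. We use the transform
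$$
W^-(y_1,y_2|u_1)=\frac1{|G|}\sum_{u_2}W(y_1|u_1+u_2)W(y_2|u_2),\qquad
W^+(y_1,y_2,u_1|u_2)=\frac1{|G|}W(y_1|u_1+u_2)W(y_2|u_2),
$$
which is the case $\gamma=1$ of [15]. For a word $w\in\{-,+\}^n$, the channel $W^w$ results from applying the letters from left to right. Let $s=s_1s_2\cdots$ be a sequence of independent uniform signs, with prefixes $s^n$.

A *source* $\sigma=(X;Y)$ is a $G$-valued random variable $X$ with discrete side information $Y$. A single random variable is a source with no side information. Using two independent copies, put
$$
\sigma^-=(X_1-X_2;\,Y_1,Y_2),\qquad \sigma^+=(X_2;\,Y_1,Y_2,X_1-X_2).
$$
If $\sigma$ consists of a uniform input of $W$ and the resulting output, then $\sigma^w$ is related to $W^w$ in the same way. For $N\in\mathcal L(G)$, write
$$
H(\sigma)=H(X|Y),\qquad H_N(\sigma)=H(X+N\,|\,Y),\qquad \Delta(\sigma)=H(\sigma^-)-H(\sigma)\ge0,
$$
where $X+N$ is the coset of $X$. The chain rule gives
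$$
H(\sigma^-)+H(\sigma^+)=2H(\sigma),\qquad H_N(\sigma^-)+H_N(\sigma^+)\le 2H_N(\sigma). \tag{1}
$$

Write $\sigma\preceq\sigma'$ if $\sigma'$ is distributed as $(X+Z;Y')$, where $(Z,Y')$ is conditionally independent of $X$ given $Y$. This relation is transitive and implies $H_N(\sigma)\le H_N(\sigma')$ for all $N$. Both transforms preserve it, since $(Z_i,Y_i')$ can be generated separately for the two copies. Moreover,
$$
\sigma^+\preceq\sigma\preceq\sigma^-,\qquad \sigma^{+-}\preceq\sigma^{-+}. \tag{2}
$$
The first two relations are immediate. For the last, omitting the $Y_i$, we have
$$
\sigma^{+-}=(X_2-X_4;\,X_1-X_2,\,X_3-X_4),\qquad \sigma^{-+}=(X_3-X_4;\,X_1-X_2-X_3+X_4),
$$
and it suffices to exchange the indices 2 and 3. For binary channels, these orderings appear in [2].

The same definitions apply to finitely supported sources on $\mathbb Z$. Finally, any source $(Z;J)$ on $G$ is equivalent under $\preceq$ to the source of the channel $x\mapsto(x-Z,J)$. It therefore suffices to construct sources. If $J$ is absent, we call this an *additive noise channel*.

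### B. Multilevel Polarization

Let $W[N]$ be the channel on $G/N$ that sends a uniform element of the input coset through $W$. For any $0<\delta\le1/4$, the asymptotic distribution of $W$ is
$$
\mu_W(N)=\lim_{n\to\infty}\mathbb P\Big(\big|I(W^{s^n})-\log[G:N]\big|<\delta,\ \ \big|I(W^{s^n}[N])-\log[G:N]\big|<\delta\Big). \tag{3}
$$
The next two lemmas put the multilevel polarization theorem [11], [14] in the form we need. The compactness argument is that of Nasser [9].

**Lemma 1.** *If $\sigma_1,\sigma_2,\dots$ are sources on $G$ with $\Delta(\sigma_n)\to0$, then there are a subgroup $K$ and a subsequence along which $H_N(\sigma_n)\to\log[K:K\cap N]$ for every $N$.*

*Proof of Lemma 1:* The law of the posterior of $X$ given $Y$ is a probability measure on a compact simplex. Pass to a subsequence along which these laws converge weakly to $\pi$. Then
$$
\iint\big[H(\alpha\ominus\beta)-H(\alpha)\big]\,d\pi(\alpha)\,d\pi(\beta)=0,
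$$
where $\alpha\ominus\beta$ is the law of a difference of independent samples. The integrand is continuous and nonnegative, so it vanishes for all $\alpha,\beta\in\operatorname{supp}\pi$. By strict concavity, $\alpha$ is invariant under all differences of points of $\operatorname{supp}\beta$. Taking $\beta=\alpha$ shows that $\alpha$ is uniform on a coset of a subgroup. Taking general pairs shows that this subgroup $K$ does not depend on $\alpha$. Weak convergence now gives the limits of $H_N$. ∎

For two subgroups, put
$$
\operatorname{dist}(K,N)=\log|K|+\log|N|-2\log|K\cap N|.
$$
If $K\ne N$, this is at least 1, and at least $\log p$ in a $p$-group.

**Lemma 2.** *Every source $\sigma$ on $G$ has a random subgroup $K_\sigma=K_\sigma(s)$, called its level, such that almost surely $H_N(\sigma^{s^n})\to\log[K_\sigma:K_\sigma\cap N]$ for all $N$. It has the following properties.*

- *(a) $\mathbb E[\log|K_\sigma|\mid s^n]=H(\sigma^{s^n})$.*
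- *(b) If $\sigma\preceq\sigma'$, then $K_\sigma\subseteq K_{\sigma'}$ almost surely.*
- *(c) If $X$ takes values in $N$, then $K_\sigma\subseteq N$, and the level may be computed in $N$. The level of a product of independent sources is the product of their levels.*
- *(d) The law $\mu_\sigma$ of $K_\sigma$ is continuous in the joint law of $(X,Y)$ when $Y$ has a fixed finite alphabet.*
- *(e) If $\sigma$ is the source of $W$, then $\mu_\sigma=\mu_W$.*

*Proof of Lemma 2:* By (1), $H(\sigma^{s^n})$ is a bounded martingale and each $H_N(\sigma^{s^n})$ is a bounded supermartingale. All of them converge almost surely. The martingale increments have absolute value $\Delta(\sigma^{s^n})$, so Lemma 1 identifies the limits.

Property (a) is martingale convergence. The level is the smallest $N$ with $H_N(\sigma^{s^n})\to0$, which gives (b) and the first part of (c). For a product, additivity of entropy shows that the level is contained in the product of the levels and has the same order.

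The process $\Gamma_N(\sigma^{s^n})$, where $\Gamma_N=2H_N-H+\log|N|$, is a bounded nonnegative supermartingale with limit $\operatorname{dist}(K_\sigma,N)$. Hence $\mathbb P(K_\sigma\ne N\mid s^n)\le\Gamma_N(\sigma^{s^n})$, and
$$
\mu_\sigma(N)=\sup_n\mathbb E\max\{0,\,1-\Gamma_N(\sigma^{s^n})\}.
$$
Each mass is thus lower semicontinuous. The masses sum to one, so each is continuous, proving (d).

The two inequalities in (3) imply $\Gamma_N<3/4$, and both are implied by $\Gamma_N<\delta$. This proves (e). ∎

For $q=p_1^{r_1}\cdots p_m^{r_m}$, identify $\mathcal L(\mathbb Z/q\mathbb Z)$ with
$$
\Lambda_{\boldsymbol r}=\{0,\dots,r_1\}\times\cdots\times\{0,\dots,r_m\},
$$
where $\boldsymbol t$ denotes the subgroup of order $\prod_i p_i^{t_i}$. This lets us compare asymptotic distributions for different primes.

The erasure channel of [15] draws $N$ from a law $\nu$ and outputs $(N,x+N)$. Its asymptotic distribution has at most $\Omega(q)+1$ atoms [15, Corollary 1]. For $\boldsymbol r=(1,1)$, it equals
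$$
(\nu_{00},\nu_{10},\nu_{01},\nu_{11})+\min\{\nu_{10},\nu_{01}\}\,(1,-1,-1,1) \tag{4}
$$
by [15, Lemma 6 and Corollary 2].

### C. Increasing Functions of Independent Bits

Let $R$ denote a uniformly random subset of $[k]$. "Increasing" always means order preserving.

**Definition 1.** *For a finite partially ordered set $\Lambda$, let $\mathcal U(\Lambda)$ be the closure of the set of laws of $f(R)$, where $k\ge1$ and $f:2^{[k]}\to\Lambda$ is increasing.*

A biased bit can be approximated by an increasing function of fair bits, so allowing biased bits gives the same set. Thus $\mathcal U(\{0,1\}^m)$ is Kahn's class of measures with *underlying independents* [6]. We use four facts.

- (U1) Given $\Lambda$ and $\varepsilon>0$, a single $k$ suffices to approximate every member of $\mathcal U(\Lambda)$ within $\varepsilon$. This follows from compactness, since unused bits may be added.
- (U2) If $\nu\in\mathcal U(\Lambda)$ and $\mathcal A,\mathcal B\subseteq\Lambda$ are upward closed, then $\nu(\mathcal A\cap\mathcal B)\ge\nu(\mathcal A)\nu(\mathcal B)$, by Harris's inequality [4].
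- (U3) A law on $\{0,1\}^m$ with $\nu(x\vee y)\nu(x\wedge y)\ge\nu(x)\nu(y)$ for all $x,y$ belongs to $\mathcal U(\{0,1\}^m)$ [3, Proposition 3.1], [6].
- (U4) The law of the set of fixed points of a uniform permutation of three elements satisfies all the inequalities in (U2), but is not in $\mathcal U(\{0,1\}^3)$ [3, proof of Theorem 3.5].

## III. Main Results

We begin with the constraint that all channels obey.

**Theorem 1.** *For every DMC $W$ on a finite abelian group $G$, we have $\mu_W\in\mathcal U(\mathcal L(G))$. Moreover, if $\mathcal A,\mathcal B\subseteq\mathcal L(G)$ are upward closed and have $\mu_W$-measure strictly between 0 and 1, then*
$$
\mu_W(\mathcal A\cap\mathcal B)>\mu_W(\mathcal A)\,\mu_W(\mathcal B). \tag{5}
$$

*Proof of Theorem 1:* Let $\sigma$ be the source of $W$ and let $K=K_\sigma$. Then $K(ws)=K_{\sigma^w}(s)$. Identify a word with the set of its minus positions. By (2) and Lemma 2(b), the map $w\mapsto K(ws)$ on $\{-,+\}^n$ is increasing for almost every $s$.

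By Lévy's zero–one law, there are maps $f_n$ with $\varepsilon_n=\mathbb P(K\ne f_n(s^n))\to0$. By Fubini's theorem, we can fix $s$ so that $w\mapsto K(ws)$ is increasing and differs from $f_n$ on at most a fraction $\varepsilon_n$ of the words. The law of this map is within $2\varepsilon_n$ of $\mu_W$. This proves the first claim.

For the second, put
$$
\alpha_i=\mathbb P(K\in\mathcal A\mid s_i=-)-\mathbb P(K\in\mathcal A\mid s_i=+)\ge0.
$$
The last relation in (2) gives
$$
\alpha_i-\alpha_{i+1}=\mathbb P(K\in\mathcal A\mid s_is_{i+1}=-+)-\mathbb P(K\in\mathcal A\mid s_is_{i+1}=+-)\ge0.
$$
If $\alpha_1=0$, then all $\alpha_i$ vanish. The increasing functions $w\mapsto\mathbb P(K\in\mathcal A\mid s^n=w)$ are then constant, which forces $\mu_W(\mathcal A)\in\{0,1\}$. Hence $\alpha_1>0$, and so is the corresponding number $\beta_1$ for $\mathcal B$. Applying (U2) to $W^-$ and $W^+$ yields
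$$
\mu_W(\mathcal A\cap\mathcal B)\ge\tfrac12\sum_{\pm}\mu_{W^\pm}(\mathcal A)\mu_{W^\pm}(\mathcal B)=\mu_W(\mathcal A)\mu_W(\mathcal B)+\tfrac14\alpha_1\beta_1 .\qquad∎
$$

We turn to the converse. For a periodic set $P\subseteq\mathbb N_0$, let $\xi_{P,b}$ be uniform on the integers in $[0,2^b)$ whose binary digits vanish outside $P$. Regard it as a source on $\mathbb Z$, and put $H_{P,b}(w)=H((\xi_{P,b})^w)$.

For a word $w$ of length $n$, induction shows that the transform of any random variable $\xi$ has the form
$$
\xi^w=\big(u(\xi_1,\dots,\xi_{2^n});\,v(\xi_1,\dots,\xi_{2^n})\big). \tag{6}
$$
Here the $\xi_i$ are independent copies of $\xi$, and $(u,v)$ is a list of at most $2^n$ linear forms. These forms depend only on $w$ and have coefficients in $\{0,\pm1\}$.

The next lemma says that the entropy per digit polarizes. It is in the spirit of the entropy growth of convolutions of measures with stationary digits [7], but we need side information and give a direct proof.

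**Lemma 3.** *For every periodic $P$, the limits $h_P(w)=\lim_{b\to\infty}H_{P,b}(w)/b$ exist, and there is an event $A_P\subseteq\{-,+\}^{\mathbb N}$ such that*
$$
h_P(w)=\mathbb P(A_P\mid s^n=w)\qquad\text{for all } n \text{ and all } w\in\{-,+\}^n.
$$
*In particular, $\mathbb P(A_P)$ is the density of $P$. If $P\subseteq P'$, then $A_P\subseteq A_{P'}$ up to a null set.*

*Proof of Lemma 3:* Let $T$ be a period of $P$ and let $B=2^T$. Fix $w$ of length $n$, and put $C=(n+1)2^n$. Increasing $b$ by one changes $H_{P,b}(w)$ by at most $2^{n+1}$, so we may take $b=TM$ with $M$ even.

Let $\tau$ be the source (6) for $\xi_{P,b}$, reduced modulo $B^M$. Each form has absolute value below $2^nB^M$, so its quotient by $B^M$ takes at most $2^{n+1}$ values. Hence
$$
|H(\tau)-H_{P,b}(w)|\le C.
$$

*Step 1: almost all digits carry the same entropy.* Let $X_i=\lfloor u/B^i\rfloor\bmod B$, and define the vector $Y_i$ from $v$ in the same way. These depend only on the base-$B$ digits $0,\dots,i$ of the inputs, so their laws are consistent as $M$ grows. Define
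$$
a(i,j)=H\big(X_i\mid X_0^{i-1},Y_0^{i+j}\big),\qquad\text{so that}\qquad H(\tau)=\sum_{i<M}a(i,M-1-i).
$$

Let $c_l$ be the carry into position $l$: apply $(u,v)$ to the inputs truncated to their lowest $l$ digits, divide by $B^l$, and round down. Then $H(c_l)\le C$. The carry and the output digits below position $l$ are functions of the truncated inputs. By periodicity, the remaining output digits are those of $c_l+(u',v')$, where $(u',v')$ is an independent copy of the system. Adding a known vector does not change the conditional entropies of residues. Thus
$$
H\big(X_{l+i}\mid X_0^{l+i-1},Y_0^{l+i+j},c_l\big)=a(i,j),
$$
or equivalently,
$$
a(l+i,j)-a(i,j)=I\big(X_{l+i};c_l\mid X_0^{l+i-1},Y_0^{l+i+j}\big)\ge0. \tag{7}
$$
So $a(i,j)$ increases in $i$ to a limit $a(\infty,j)$. This limit is nonincreasing in $j$ and tends to $Th$ for some $h\in[0,1]$.

Sum (7) over $i<M$ with $j=M-1-i$. The $Y$-conditioning is the same in every term, so the chain rule bounds the sum by $H(c_l)\le C$. Letting $l\to\infty$, we obtain
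$$
\sum_{i<M}\big|a(i,M-1-i)-Th\big|\le C+\sum_{j<M}\big(a(\infty,j)-Th\big)=o(M). \tag{8}
$$
Hence $h_P(w)$ exists and equals $h$.

*Step 2: intermediate entropy forces a gain.* For even $i<M$, consider the source
$$
\tau_i=\big(X_i+BX_{i+1};\,X_0^{i-1},Y_0^{M-1}\big)
$$
on $\mathbb Z/B^2\mathbb Z$. Then $H(\tau)=\sum_iH(\tau_i)$. Expand $H(\tau^-)$ by the chain rule, two digits at a time, and condition each term further on the lower digits of both copies. The borrow is then known, and the term becomes $H(\tau_i^-)$. Consequently,
$$
\Delta(\tau)\ge\sum_{i\text{ even}}\Delta(\tau_i). \tag{9}
$$

Let $N=B\mathbb Z/B^2\mathbb Z$ and $\theta>0$. There is $\omega=\omega(T,\theta)>0$ such that every source on $\mathbb Z/B^2\mathbb Z$ with
$$
H_N\ge\theta T,\qquad H-H_N\le(1-\theta)T \tag{10}
$$
has $\Delta\ge\omega$. Otherwise Lemma 1 would give a subgroup $K$ with $K\not\subseteq N$ and $N\not\subseteq K$, which is impossible in a cyclic 2-group.

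If $2\theta\le h_P(w)\le1-2\theta$, then (8) shows that all but $o(M)$ of the $\tau_i$ satisfy (10). Dividing (9) by $TM$ gives
$$
h_P(w-)-h_P(w)\ge\frac{\omega}{2T}. \tag{11}
$$

*Step 3: conclusion.* By (1), $h_P(s^n)$ is a martingale in $[0,1]$, so its increments tend to zero. The bound (11) does not depend on $w$. The limit is therefore almost surely the indicator of an event $A_P$.

If $P\subseteq P'$, then $\xi_{P',b}$ is $\xi_{P,b}$ plus an independent variable. Hence $h_P\le h_{P'}$, which gives the last claim. ∎

Adding two samples from a long progression increases the entropy by only a bounded amount; see [19] for the general phenomenon. We use this to delay polarization and obtain nearly independent events.

**Lemma 4.** *Let $k\ge1$, $0<\eta<1$, and $L_0$ be given. There exist powers of two $T>L\ge L_0$, labels $S_0,S_1,\dots\subseteq[k]$, and a random subset $\Sigma=\Sigma(s)$ of $[k]$ with the following properties.*

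- *(a) The labels have period $T/L$, and all subsets of $[k]$ occur equally often in a period.*
- *(b) $\|\operatorname{law}(\Sigma)-\operatorname{law}(R)\|\le\eta$.*
- *(c) With $P_S=\{j\in\mathbb N_0: S\subseteq S_{\lfloor j/L\rfloor}\}$, we have $\mathbb P(s\notin A_{P_{\Sigma(s)}})\le\eta$.*

*Proof of Lemma 4:* Let $Q_l=\{j:\lfloor j/l\rfloor\text{ is even}\}$. For $b=2lM$, the form $u$ in (6) is determined by its values on the $M$ runs of random digits. Each of these has absolute value below $2^{l+n}$. Thus $H_{Q_l,b}(w)\le M(l+n+1)$, and
$$
h_{Q_l}(w)\le\frac12+\frac{n+1}{2l}.
$$
The mean of $h_{Q_l}(s^n)$ is $1/2$, so $\mathbb E|h_{Q_l}(s^n)-1/2|\le(n+1)/l$. It follows that
$$
\lim_{l\to\infty}\mathbb P(E\cap A_{Q_l})=\tfrac12\mathbb P(E) \tag{12}
$$
for every event $E$ depending on finitely many signs. By approximation, (12) holds for every event.

Using (12), choose powers of two $L_0\le L_1<\dots<L_k$ one at a time so that the law of
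$$
\Sigma=\{i\in[k]:s\in A_{Q_{L_i}}\}
$$
is within $2^{-k}\eta$ of uniform. Put $L=L_1$, $T=2L_k$, and $S_\rho=\{i\in[k]:\rho L\in Q_{L_i}\}$. Membership of $j$ in the different $Q_{L_i}$ is decided by different binary digits of $j$. This gives (a), and (b) holds by construction.

Now $P_S=\bigcap_{i\in S}Q_{L_i}$. By Lemma 3, the event $A_{P_S}$ has probability $2^{-|S|}$ and is almost surely contained in $\{\Sigma\supseteq S\}$. The latter event has probability at most $2^{-|S|}+2^{-k}\eta$. Hence $\mathbb P(\Sigma=S,\ s\notin A_{P_S})\le2^{-k}\eta$, and summing over $S$ proves (c). ∎

Call a list $g_1,\dots,g_M$ in $G$ *$D$-free* if $\sum_i a_ig_i\ne0$ for every nonzero integer vector with all $|a_i|<D$. The following lemma moves the digit patterns into $G$. Monotonicity bounds the level from below, and an entropy count shows that it cannot be larger.

**Lemma 5.** *Fix the data of Lemma 4. There are integers $n,b_0$, depending only on these data, for which the following holds.*

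*Let $G$ be a finite abelian group, let $F:2^{[k]}\to\mathcal L(G)$, and let $b\ge b_0$. For each $S$, let $(g_{S,i})_{i\le M_S}$ be a $2^{b+n}$-free list in $F(S)$ with $M_Sb\ge(1-\eta)\log|F(S)|$. Put*
$$
Z=\sum_{S\subseteq[k]}\sum_{i\le M_S}\xi_{S,i}\,g_{S,i}, \tag{13}
$$
*where the $\xi_{S,i}$ are independent and $\xi_{S,i}$ is distributed as $\xi_{P_S,b}$. If*
$$
H(Z)\le\mathbb E\log|F(R)|+3\eta\log|G|, \tag{14}
$$
*then $\mathbb E\operatorname{dist}(K_Z,F(\Sigma))\le2^{k+4}\eta\log|G|$.*

*Proof of Lemma 5:* By Lemma 3, choose $n$ so that $h_S=h_{P_S}(s^n)$ satisfies $\mathbb E[h_S(1-h_S)]\le\eta$ for every $S$. Then choose $b_0$ so that
$$
H_{P_S,b}(w)\ge b\,(h_{P_S}(w)-\eta)
$$
for all $S$, all words $w$ of length $n$, and all $b\ge b_0$.

Let $Z_S$ be the inner sum in (13), and let $K_S$ be its level. Lemma 2 gives $K_S\subseteq F(S)\cap K_Z$.

Apply a form in (6) to copies of $Z_S$. The result is $\sum_i a_ig_{S,i}$, where $a_i$ is the same form applied to copies of $\xi_{S,i}$. Two possible values of $a_i$ differ by less than $2^{b+n}$. By freeness, the sum determines all the $a_i$. Therefore
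$$
H\big((Z_S)^{s^n}\big)=M_SH_{P_S,b}(s^n)\ge(h_S-2\eta)\log|F(S)|.
$$
By Lemma 2(a),
$$
\mathbb E\big[\log[F(S):K_S]\mid s^n\big]\le(1-h_S+2\eta)\log|G|.
$$
Also, $\mathbb E|\mathbf 1_{A_{P_S}}-h_S|=2\,\mathbb E[h_S(1-h_S)]\le2\eta$. Replacing the indicator by $h_S$ thus gives
$$
\mathbb E\big[\mathbf 1_{A_{P_S}}\log[F(S):K_S]\big]\le\big(\mathbb E[h_S(1-h_S+2\eta)]+2\eta\big)\log|G|\le5\eta\log|G|.
$$
Summing over $S$ and using Lemma 4(c), we get
$$
\mathbb E\log[F(\Sigma):F(\Sigma)\cap K_Z]\le(1+5\cdot2^k)\,\eta\log|G|. \tag{15}
$$

On the other hand, Lemma 2(a), (14), and Lemma 4(b) yield
$$
\mathbb E\log|K_Z|-\mathbb E\log|F(\Sigma)|\le4\eta\log|G|. \tag{16}
$$
The expected distance is the left side of (16) plus twice the left side of (15). Since $6+10\cdot2^k\le2^{k+4}$, the claim follows. ∎

For cyclic groups, the lists can be written down directly.

**Lemma 6.** *Given $k$ and $0<\eta<1$, there are a random subset $\Sigma$ satisfying Lemma 4(b) and an integer $B_0$ with the following property. Let $B\ge B_0$ and $r\ge1$ be integers, and let $N_t$ be the subgroup of $\mathbb Z/B^r\mathbb Z$ of order $B^t$. To each increasing $f:2^{[k]}\to\{0,\dots,r\}$ one can assign a random variable $Z_f$ on this group such that*
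$$
\mathbb E\operatorname{dist}\big(K_{Z_f},N_{f(\Sigma)}\big)\le2^{k+4}\eta\,r\log B.
$$
*If $f\le f'$ pointwise, then $Z_{f'}$ is distributed as $Z_f$ plus an independent variable.*

*Proof of Lemma 6:* Apply Lemmas 4 and 5 with $L_0=k/\eta$. Let $b$ be the largest multiple of $T$ with $b+n\le\log B$. For large $B$, we have $b\ge b_0$ and $b\ge(1-\eta)\log B$.

Take $F(S)=N_{f(S)}$, with the list $(B^t)_{r-f(S)\le t<r}$. This list is $B$-free, because the lowest nonzero coefficient in a relation must be divisible by $B$. Define $Z_f$ by (13). Enlarging $f$ only adds independent terms, which proves the last assertion.

Grouping the binary digits into runs of length $L$, write
$$
Z_f=\sum_{\rho<b/L}\ \sum_{t<r}c_{\rho,t}\,2^{\rho L}B^t,\qquad 0\le c_{\rho,t}<2^{k+L}.
$$
Only sets $S\subseteq S_\rho$ contribute to run $\rho$. Since $f$ is increasing, $c_{\rho,t}=0$ unless $t\ge r-f(S_\rho)$. By Lemma 4(a),
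$$
H(Z_f)\le\frac bL(L+k)\,\mathbb Ef(R)\le(1+\eta)\,\mathbb E\log|F(R)|.
$$
Thus (14) holds, and Lemma 5 applies. ∎

It is essential that $\Sigma$ does not depend on $B$: different primes read the same bits from $s$. We can now prove the main theorem. Interiors are taken in the affine space of real vectors with sum one.

**Theorem 2.** *Fix positive integers $\boldsymbol r=(r_1,\dots,r_m)$, and let $q=p_1^{r_1}\cdots p_m^{r_m}$ with distinct primes $p_i$.*

- *(a) For every $\varepsilon>0$ there is $p_0$ such that, whenever all $p_i\ge p_0$, every $\nu\in\mathcal U(\Lambda_{\boldsymbol r})$ satisfies $\|\mu_W-\nu\|\le\varepsilon$ for some additive noise channel $W$ on $\mathbb Z/q\mathbb Z$.*
- *(b) The set $\mathcal U(\Lambda_{\boldsymbol r})$ is the closure of its interior. For every compact subset $\mathcal C$ of the interior there is $p_0$ such that, whenever all $p_i\ge p_0$, every $\nu\in\mathcal C$ equals $\mu_W$ for some DMC $W$ on $\mathbb Z/q\mathbb Z$ with finite output alphabet.*

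*Proof of Theorem 2:* Write $\Lambda=\Lambda_{\boldsymbol r}$. Given an increasing map $f=(f_1,\dots,f_m):2^{[k]}\to\Lambda$, apply Lemma 6 to $f_i$ with $B=p_i$ and $r=r_i$. Let $Z_f$ have these independent components. Distinct subgroups of a $p_i$-group are at distance at least $\log p_i$. Markov's inequality and Lemma 2(c) therefore give
$$
\mathbb P\big(K_{Z_f}\ne f(\Sigma)\big)\le2^{k+4}\eta\sum_i r_i.
$$
Thus, for any $k$ and $\varepsilon'>0$, all sufficiently large primes admit noises with
$$
\mathbb P\big(K_{Z_f}\ne f(\Sigma)\big)\le\varepsilon'\ \text{ for all increasing } f,\qquad \|\operatorname{law}(\Sigma)-\operatorname{law}(R)\|\le\varepsilon'. \tag{17}
$$
Together with (U1), this proves (a). We prove (b) in three steps.

*Step 1: coordinates.* For a real vector $\nu$ on $\Lambda$ with sum one, put $\Phi_\nu(y)=\sum_{x\le y}\nu(x)$. Let $\mathcal O$ be the open set on which all $\Phi_\nu(y)$ are positive. Define $\kappa(\nu)\in\mathbb R^{\Lambda\setminus\{\boldsymbol0\}}$ by
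$$
-\log\Phi_\nu(y)=\sum_{x\not\le y}\kappa_x(\nu),\qquad y\ne\boldsymbol r.
$$
This square linear system is nonsingular. Indeed, in the homogeneous system, $y=\boldsymbol0$ gives $\sum_x\kappa_x=0$. Then $\sum_{\boldsymbol0\ne x\le y}\kappa_x=0$ for all $y$, and induction gives $\kappa=0$. Together with Möbius inversion, this shows that $\kappa$ is a homeomorphism from $\mathcal O$ onto $\mathbb R^{\Lambda\setminus\{\boldsymbol0\}}$.

Suppose that $\nu'\in\mathcal O$ is the law of $f(R)$ with $f$ increasing, and let $\lambda\ge0$ be a vector indexed by $\Lambda\setminus\{\boldsymbol 0\}$. Independently for each $x\ne\boldsymbol0$, take the join of $f(R)$ with $x$ with probability $1-2^{-\lambda_x}$. The resulting law $\nu_\lambda$ belongs to $\mathcal U(\Lambda)$. The operation multiplies $\Phi(y)$ by $\prod_{x\not\le y}2^{-\lambda_x}$, so
$$
\kappa(\nu_\lambda)=\kappa(\nu')+\lambda. \tag{18}
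$$
In particular, $\nu_\lambda$ is an interior point when all $\lambda_x>0$, and it tends to $\nu'$ as $\lambda\to0$. Such laws $\nu'$ are dense in $\mathcal U(\Lambda)$: add unused bits and reset $f(\emptyset)=\boldsymbol0$. This proves the first claim of (b).

Now fix an interior point $\nu$. All its masses are positive, so $\nu\in\mathcal O$. By density, we can choose $f$ and $\nu'$ as above so that $\lambda^*=\kappa(\nu)-\kappa(\nu')$ has positive coordinates. Let $\mathbb B$ be a closed ball about $\lambda^*$, of radius $2\varrho>0$, inside the positive orthant.

*Step 2: a continuous family of channels.* Fix an integer $l$. For each $x\ne\boldsymbol0$, add $l$ new bits and read them as an integer $U_x\in[0,2^l)$. For $j\in\{0,\dots,2^l\}^{\Lambda\setminus\{\boldsymbol0\}}$, define
$$
f_j=f\vee\bigvee\{x:U_x\ge2^l-j_x\}.
$$
This is increasing both in the bits and in $j$. Apply (17) with the enlarged number of bits.

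For $\lambda\in\mathbb B$, let $j^-_x$ and $j^+_x$ be the floor and ceiling of $2^l(1-2^{-\lambda_x})$. Let $J$ have independent coordinates $J_x\in\{j_x^-,j_x^+\}$ with mean $2^l(1-2^{-\lambda_x})$, and put
$$
\sigma_\lambda=(Z_{f_J};J).
$$
The joint law of this source is continuous in $\lambda$. By Lemma 2(d), so is $\mu_{\sigma_\lambda}$.

The last assertion of Lemma 6 gives
$$
Z_{f_{j^-}}\preceq\sigma_\lambda\preceq Z_{f_{j^+}},
$$
so the three levels are nested. On uniform bits, $f_{j^-}$ and $f_{j^+}$ differ with probability at most $|\Lambda|2^{-l}$, and the law of $f_{j^-}$ is within $|\Lambda|2^{-l}$ of $\nu_\lambda$. Hence (17) gives
$$
\sup_{\lambda\in\mathbb B}\|\mu_{\sigma_\lambda}-\nu_\lambda\|\le4\varepsilon'+2|\Lambda|2^{-l}. \tag{19}
$$

*Step 3: exact attainment.* Choose $l$ large and $\varepsilon'$ small. By (18), (19), and compactness of $\mathbb B$, for all sufficiently large primes the map
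$$
\psi(\lambda)=\kappa(\mu_{\sigma_\lambda})-\kappa(\nu')
$$
is defined and continuous on $\mathbb B$, and satisfies $|\psi(\lambda)-\lambda|\le\varrho$.

If $|\lambda'-\lambda^*|\le\varrho$, then $\lambda\mapsto\lambda'+\lambda-\psi(\lambda)$ maps $\mathbb B$ into itself. Brouwer's fixed point theorem gives $\lambda$ with $\psi(\lambda)=\lambda'$, that is, $\mu_{\sigma_\lambda}=\nu_{\lambda'}$. So a fixed neighborhood of $\nu$ is attained for all sufficiently large primes. Finitely many such neighborhoods cover $\mathcal C$. ∎

For two primes, the boundary can be settled as well.

**Corollary 1.** *A probability vector $\nu$ on $\{0,1\}^2$ is the asymptotic distribution of a DMC on $\mathbb Z/p_1p_2\mathbb Z$ for some distinct primes $p_1,p_2$ if and only if*
$$
\nu_{10}\nu_{01}=0\qquad\text{or}\qquad\nu_{00}\nu_{11}>\nu_{10}\nu_{01}.
$$
*In that case it is attained for every pair of sufficiently large distinct primes.*

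*Proof of Corollary 1:* If $\nu_{10}\nu_{01}=0$, an erasure channel attains $\nu$ by (4). Suppose that $\nu_{10}\nu_{01}>0$. Necessity is (5) for the events $\{t_1=1\}$ and $\{t_2=1\}$. Conversely, the strict inequality makes all four masses positive. By (U3), $\nu$ is then an interior point, and Theorem 2(b) applies. ∎

**Example 1.** The uniform law on $\Lambda_{\boldsymbol r}$ has independent coordinates, so it belongs to $\mathcal U(\Lambda_{\boldsymbol r})$. Take $\boldsymbol r=(2,2,3)$, as in [15, Example 1], but with large primes. Some additive noise channel then gives nearly equal mass to all 36 levels, whereas an erasure channel has at most 8. By (5), exact uniformity is impossible, so Theorem 2(b) does not extend to the whole boundary.

For $\boldsymbol r=(1,\dots,1)$, consider a ferromagnetic Ising law
$$
\nu(\boldsymbol t)\propto\exp\Big(\sum_i a_it_i+\sum_{i<j}J_{ij}t_it_j\Big),\qquad\text{all } J_{ij}>0.
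$$
It satisfies the inequality in (U3) strictly for incomparable pairs, so it is an interior point. It is therefore exactly an asymptotic distribution for all sufficiently large primes. On the other hand, the law in (U4) satisfies every inequality in (U2) and cannot even be approached.

Large exponents can replace large primes if the levels are normalized.

**Corollary 2.** *Fix distinct primes $p_1,\dots,p_m$ and a sequence of exponent vectors with $\min_i r_i\to\infty$. Consider the laws of $(t_1/r_1,\dots,t_m/r_m)$, where $\boldsymbol t\sim\mu_W$, along sequences of DMCs on the corresponding groups $\mathbb Z/q\mathbb Z$. Their possible weak limits are exactly the weak limits of laws of $f(R)$, with $k\ge1$ and $f:2^{[k]}\to[0,1]^m$ increasing.*

*Proof of Corollary 2:* Necessity follows from Theorem 1. For sufficiency, rounding and a diagonal argument reduce the problem to approximating one $f$ whose coordinates are multiples of $1/r$, for some integer $r$.

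Put $B_i=p_i^{\lfloor r_i/r\rfloor}$, which tends to infinity. Apply Lemma 6 to $rf_i$ in the subgroup of $\mathbb Z/p_i^{r_i}\mathbb Z$ of order $B_i^r$, and take independent components. Since $\big|\log|K|-\log|N|\big|\le\operatorname{dist}(K,N)$, the level $\boldsymbol t$ eventually satisfies
$$
\mathbb E\,|t_i/r_i-f_i(\Sigma)|\le2^{k+4}\eta+r/r_i.
$$
As $\eta$ is arbitrary, the claim follows. ∎

Finally, the converse does not require the group to be cyclic or its subgroup lattice to be distributive.

**Theorem 3.** *For all positive integers $\ell,c$ and every $\varepsilon>0$, there is $p_0$ with the following property. Let $G$ be a finite abelian group with $\Omega(|G|)\le\ell$ whose order has no prime factor below $p_0$. Then every $\nu\in\mathcal U(\mathcal L(G))$ with at most $c$ atoms satisfies $\|\mu_W-\nu\|\le\varepsilon$ for some additive noise channel $W$ on $G$.*

The proof, which constructs suitable lists for Lemma 5, is in the Appendix.

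## IV. Conclusion

For cyclic alphabets with fixed exponents and varying primes, the closure of the set of asymptotic distributions of general DMCs is exactly $\mathcal U(\Lambda_{\boldsymbol r})$, and its whole interior is attained. Thus any continuous non-strict inequality that holds for all these asymptotic distributions already holds for all increasing functions of independent bits. The chain structure found in [15] is only a small part of what can occur.

Our proofs use compactness and give no explicit value of $p_0$. They do not evaluate $\mu_W$ for a prescribed channel. They also leave open the attainable set for a fixed small alphabet such as $\mathbb Z/6\mathbb Z$, and the attainable boundary points for general $\boldsymbol r$.

## Appendix: Proof of Theorem 3

*Step 1: reduction to a fixed number of bits.* Let $\nu$ be supported on $N_1,\dots,N_c$. The maps
$$
N\mapsto\big(\mathbf 1[N_i\subseteq N]\big)_{i\le c},\qquad x\mapsto\sum_{i:x_i=1}N_i
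$$
between $\mathcal L(G)$ and $\{0,1\}^c$ are increasing, and their composition fixes every $N_i$. By (U1) for $\{0,1\}^c$, there is $k=k(c,\varepsilon)$ such that $\nu$ is within $\varepsilon/2$ of the law of $F(R)$ for some increasing $F:2^{[k]}\to\mathcal L(G)$. It suffices to approximate this law within $\varepsilon/2$.

Suppose that this fails for a sequence of pairs $(G,F)$, with $k$ and $\ell$ fixed and the least prime tending to infinity. Fix a nonprincipal ultrafilter on the indices, to which "almost all" will refer. For almost all indices, the number of primes is the same, and so is the composition length of each primary component of each $F(S)$. Choose $\eta\in(0,1)$ with $(2^{k+4}\ell+1)\eta\le\varepsilon/2$.

In Steps 2–4 we treat one primary component and again call it $G$. It is a module over $\mathbb Z/p^\ell\mathbb Z$. Write $|F(S)|=p^{l(S)}$.

*Step 2: generators with bounded integer relations.* The ultraproduct of the rings $\mathbb Z/p^\ell\mathbb Z$ is an Artinian local ring, since each nonzero element is a unit times one of the first $\ell$ powers of the class of $p$. It contains $\mathbb Q$, since $p\to\infty$. By Cohen's theorem, a complete local ring containing a field has a subfield that maps isomorphically onto its residue field [8, Theorem 28.3]. Let $\mathbb K$ be such a subfield.

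Choose a composition series of each $F(S)$, with elements $x_{S,1},\dots,x_{S,l(S)}$ generating its successive factors. In the ultraproduct, each factor is one-dimensional over $\mathbb K$. These elements therefore form a $\mathbb K$-basis of the ultraproduct of the groups $F(S)$. For all $S\subseteq S'$, express the $x_{S,t}$ in the basis belonging to $S'$. Only finitely many scalars of $\mathbb K$ occur.

Let $V_a$ be the $\mathbb Q$-span of the monomials of degree at most $a$ in these scalars. Its dimension grows at most polynomially in $a$, so
$$
\dim V_{a+1}\le(1+\eta)\dim V_a
$$
for some $a$. Let $e_1,\dots,e_d$ be a $\mathbb Q$-basis of this $V_a$. For each $S'$, the family
$$
\mathcal E(S')=\big(e_ix_{S,t}: S\subseteq S',\ i\le d,\ t\le l(S)\big)
$$
lies in $\sum_tV_{a+1}x_{S',t}$. It thus generates a free abelian group of rank at most $(1+\eta)d\,l(S')$.

Express its members as integer combinations of a basis of that group. These finitely many equations hold, for fixed representatives, at almost all indices. Hence there is a constant $C\ge1$ such that, at almost all indices and for every $L$, the combinations of $\mathcal E(S')$ with integer coefficients in $[0,2^L)$ take at most
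$$
(C2^L)^{(1+\eta)d\,l(S')} \tag{20}
$$
values in $G$.

Take one $C$ for all $S'$ and all primary components. Apply Lemmas 4 and 5 with $L_0=(\log C)/\eta$, using the same data for all components. Fix a multiple $b\ge b_0$ of $T$ with $b/(b+n+1)>1-\eta$.

*Step 3: free lists.* A nontrivial integer combination of the $e_i$ is a nonzero element of $\mathbb K$, and hence a unit. Thus $e_1,\dots,e_d$ is $2^{b+n}$-free modulo $p$ at almost all indices. Put
$$
M=\left\lfloor\frac{\log p}{d(b+n+1)}\right\rfloor.
$$
For large $p$, we have
$$
(1-\eta)\log p\le Mdb\le\log p. \tag{21}
$$

Choose integers $y_1,\dots,y_M$ independently and uniformly from $[0,p)$. For each nonzero integer array $(a_{j,i})$ with $|a_{j,i}|<2^{b+n}$, the sum $\sum_{j,i}a_{j,i}y_je_i$ is uniform modulo $p$. There are fewer than $2^{(b+n+1)Md}\le p$ such arrays. We can therefore fix the $y_j$ so that $(y_je_i)_{j,i}$ is $2^{b+n}$-free modulo $p$.

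Assign to $S$ the list $(y_je_ix_{S,t})_{j,i,t}$ in $F(S)$. It is $2^{b+n}$-free: in a relation, take the largest $t$ with a nonzero coefficient and pass to the corresponding composition factor. By (21), its length $M_S=Md\,l(S)$ satisfies $M_Sb\ge(1-\eta)\log|F(S)|$.

*Step 4: entropy.* With these lists, the noise (13) can be written as
$$
Z=\sum_{j\le M}\ \sum_{\rho<b/L}2^{\rho L}y_jz_{j,\rho},
$$
where $z_{j,\rho}$ is a combination of $\mathcal E(S_\rho)$ with coefficients in $[0,2^L)$. By (20), (21), and Lemma 4(a),
$$
H(Z)\le M\,\frac bL\,(1+\eta)\,d\,(L+\log C)\,\mathbb E\,l(R)\le(1+\eta)^2\,\mathbb E\log|F(R)|.
$$
This implies (14). Lemma 5 and Markov's inequality give
$$
\mathbb P\big(K_Z\ne F(\Sigma)\big)\le2^{k+4}\eta\,\Omega(|G|).
$$

Finally, take these noises independently on the primary components of the original group. They share the same $\Sigma$. By Lemma 2(c) and Lemma 4(b), the resulting asymptotic distribution is within $(2^{k+4}\ell+1)\eta\le\varepsilon/2$ of the law of $F(R)$ at almost all indices. This contradicts the choice of the sequence. ∎
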